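# Recommender Systems Without the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interactive recommender system asks each of $n$ users about a few of $m$ objects and predicts the remaining grades. A user who is within distance $D$ of an $\alpha$ fraction of the population should suffer error $O(D)$. Known algorithms measure disagreement between grades by a metric. We ask what happens under an arbitrary loss function.

For every finite set of grades and every loss, we determine the optimal approximation factor as a function of $\alpha$. For $m=n$, any larger factor is achieved with $O(\log n)$ probes per user, and any smaller factor requires $\Omega(\sqrt n)$. For example, on a five-star scale that forgives one star, the optimal factor is $\alpha/(2\alpha-1)$ if $\alpha>1/2$, and infinite otherwise. Our algorithm also handles unbounded losses: under the Kullback–Leibler divergence it achieves factor $1+\epsilon$ with $O(\log n)$ probes. Finally, when the set of grades may grow with $n$, we exhibit an intermediate regime in which about $\sqrt n$ probes are sufficient and nearly as many are necessary.

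## 1. INTRODUCTION

A binary prediction is either right or wrong. With more than two grades, one must also decide what each mistake costs, and many natural choices are not metrics. We may not care whether a film gets three stars or four. A grade may be the probability of a click, in which case the usual measure is the excess logarithmic loss. That loss is asymmetric and unbounded, and it violates the triangle inequality by arbitrarily large factors. In this paper we ask for which losses collaborative filtering is possible, and how accurate it can be.

**The model.** Each of $n$ users has an unknown grade for each of $m$ objects. A *probe* reveals one grade, and the *probe complexity* is the largest number of probes made by one user. The distance between two users is a sum of losses, one per object. A user is *typical* if at least $\alpha n$ users, her *friends*, are within distance $D$ of her. An algorithm has *approximation factor* $c$ if its predictions for each typical user have total loss at most $cD$.

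**Previous work.** The interactive model is due to Drineas et al. [7]. Awerbuch et al. [2] reconstruct preferences when $D=0$. Alon et al. [1] treat $D>0$ for binary grades and the Hamming distance, and improved algorithms appear in [9, 13].

The closest work to ours is that of Azar, Nisgav and Patt-Shamir [3]. For grades in $[0,1]$ and the loss $|x-y|$, they obtain a constant factor with $O(\frac1\alpha\lceil\frac mn\rceil\lceil\frac{\log n}{D}\rceil\log^{3.5}(m+n))$ probes. They detect friends by a reduction to the binary case, and then sample the friends' grades. The reduction is a metric embedding, and its analysis rests on the triangle inequality. We know of no result in this model for general losses.

**Our Contribution.** We first note that the choice of loss matters. Take grades $1,\dots,5$ and forgive one star, so that the loss is $(|x-y|-1)_+$. One user gives 3 to all objects except a hidden one, to which she gives 1 or 5. Half of the others give 2 to everything, and half give 4. Our user is at distance zero from one of the halves. But she needs $\Omega(m)$ probes to tell which, and no single prediction is safe in both cases.

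Our main result is that on a finite scale, dilemmas of this kind are the only obstacle (Theorem 3.1). Each dilemma concerns a single object, and its value is given by a small linear program. Let $c^*(\alpha)$ be the value of the worst one.

- Every factor above $c^*(\alpha)$ is achieved with $O(\lceil m/n\rceil\log(m+n))$ probes.
- Every factor below $c^*(\alpha)$ requires $\Omega(m/\sqrt n)$ probes.
- Below a critical value of $\alpha$, every finite factor requires $\Omega(m)$ probes.

The algorithm applies to infinite scales too, under a condition on single objects that we call *hedgeability* (Theorem 4.1). It gives factor $1+\epsilon$, with the same number of probes, for the Kullback–Leibler divergence and for $|x-y|^p$ on the whole real line. For constant $\alpha$, the case $p=1$ improves both the factor and the probe complexity of [3], and removes the dependence on $D$. Our dependence on $\alpha$, however, is worse than linear.

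For hedgeable scales with no further structure, $\tilde O(\sqrt m+m/n)$ probes suffice. We prove that the exponent $1/2$ cannot be improved (Theorem 5.1).

We keep the two-step plan of [3], but we never try to detect friends by their full distance. Instead we *cap* the loss on each object and estimate capped distances. The main technical step is to find caps of total size $O(D)$ that serve all users at once. We do this with a potential function on tuples of users, which takes the place of the triangle inequality.

**Related Work.** Other tasks studied in the interactive model are finding similar users [12] and reconstructing pairwise comparisons [5]. In PAC learning, Hopkins et al. [10] show that losses which vanish on distinct labels can behave unlike metrics, and Trauger et al. [15] characterize learnability for such 0-1 losses. An exact approximation threshold for density estimation is given by Bousquet et al. [4]. These works concern independent samples and allow additive error, so a single hidden object plays no role in them.

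Several of our tools are borrowed. One importance sample serving many functions is the idea of sensitivity sampling [11]. Refining until a bounded potential stalls is the pattern of weak regularity [8]. Discarding extreme values is standard in approximate agreement [6]. Our last lower bound uses moment matching (see, e.g., [14]).

**Organization.** Section 2 gives definitions. Section 3 states the threshold for finite scales and proves the lower bounds. Section 4 presents the algorithm. Section 5 treats scales that grow with the input.

## 2. PRELIMINARIES

**Basic concepts and notation.** A *scale* is a set $G$ of grades with two functions $\sigma,\lambda:G\times G\to[0,\infty)$ that vanish on the diagonal. In both, the first argument is the true grade. The function $\sigma$ measures dissimilarity of users, and $\lambda$ measures prediction error. The main case is $\sigma=\lambda$. Given a preference matrix $A\in G^{n\times m}$, let
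$$\mathrm{dist}(i,u)=\sum_j\sigma(A_{ij},A_{uj}).$$
User $u$ is a *friend* of $i$ if $\mathrm{dist}(i,u)\le D$. User $i$ is *typical* if she has at least $\alpha n$ friends.

All distributions on $G$ have finite support. We write $\sigma(x,\mu)=E_{y\sim\mu}\,\sigma(x,y)$, and similarly for other functions. The *radius* of a finite set $U$ of grades is
$$r(U)=\inf_{z\in G}\max_{y\in U}\sigma(z,y),$$
with $r(\emptyset)=0$. We write $r(\mu)$ for the radius of the support of $\mu$. For a set or tuple $Z$ of users, $r_j(Z)$ is the radius of their grades for object $j$.

A distribution $\mu'$ is a *$\beta$-part* of $\mu$ if $\beta\mu'\le\mu$ pointwise. Let $\sigma_\beta(x,\mu)$ be the minimum of $\sigma(x,\mu')$ over the $\beta$-parts $\mu'$ of $\mu$. It is attained by taking the mass $\beta$ on which $\sigma(x,\cdot)$ is smallest. The same part minimizes the expectation of every nondecreasing function of $\sigma(x,\cdot)$.

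**The recommendation problem statement.** The algorithm knows the scale, $\alpha$ and $D>0$. It outputs a distribution $\nu_{ij}$ for each entry, and the error of user $i$ is
$$\mathrm{err}_i=\sum_j\lambda(A_{ij},\nu_{ij}).$$
It has *factor* $c$ if on every input, with probability $1-o(1)$ as $n\to\infty$, all typical users have $\mathrm{err}_i\le cD$. As in [1], the remaining users are arbitrary.

If $\lambda(x,\cdot)$ is convex, $\nu_{ij}$ may be replaced by its mean. If $\lambda$ is bounded, drawing a grade from each $\nu_{ij}$ adds at most $\epsilon D+O(\log n)$ to the error with high probability. Our probe bounds do not depend on $D$, so $D$ may be arbitrarily small.

**Computational model.** Probes are adaptive and their results are public. We count probes only. The scale, $\alpha$ and the target factor are constants unless stated otherwise. "W.h.p." means with probability $1-O((m+n)^{-b})$ for any desired constant $b$. Lower bounds are for sufficiently large $m$ and $n$. They use random inputs, so we may fix the coins of the algorithm.

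## 3. THE DISCRETE CASE: AN EXACT THRESHOLD

In this section $|G|=s$ is finite. We assume that no grade $y$ has $\lambda(\cdot,y)\equiv0$, since otherwise the problem is trivial. Define
$$v(\mu,\beta)=\max\Big\{\sum_y p_y\ :\ p\ge0,\ \ \sum_y\lambda(x,y)\,p_y\le\sigma_\beta(x,\mu)\ \text{ for all }x\in G\Big\},$$
$$\kappa(\beta)=\min_{\mu:\ r(\mu)=0}v(\mu,\beta),\qquad c^*(\beta)=1/\kappa(\beta)\in(0,\infty].$$
Normalizing $p$ shows that $c^*(\beta)$ is the least $c$ such that every $\mu$ of radius zero has a distribution $\nu$ with
$$\lambda(x,\nu)\le c\,\sigma_\beta(x,\mu)\quad\text{for all }x\in G. \tag{1}$$
Intuitively, $\mu$ describes the grades of a user's apparent friends. Radius zero means that a probe may fail to distinguish between them. So the prediction must be good whichever $\beta$-part holds the true friends.

Let $\alpha_0=\sup\{\beta:\kappa(\beta)=0\}$, with $\alpha_0=0$ if there is no such $\beta$.

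**THEOREM 3.1.** *Fix a finite scale, $\alpha\in(0,1)$ and $0<c<\infty$.*

*(a) If $c>c^*(\alpha)$, factor $c$ is achievable with probe complexity $O(\lceil m/n\rceil\log(m+n))$.*

*(b) If $c<c^*(\alpha)$, factor $c$ requires probe complexity $\Omega(m/\sqrt n)$.*

*(c) If $\alpha<\alpha_0$, factor $c$ requires probe complexity $\Omega(m)$.*

Part (a) is proved in Section 4. All parts use the following fact.

**LEMMA 3.2.** *The function $\kappa$ is continuous and nondecreasing on $(0,1]$.*

**Proof:** We have
$$\sigma_\beta(x,\mu)=\int_0^\infty\Big(1-\frac{\mu\{y:\sigma(x,y)\le t\}}{\beta}\Big)_+dt,$$
which is continuous in $(\mu,\beta)$ and nondecreasing in $\beta$. The linear program is feasible and bounded. By duality, its value is the minimum of finitely many linear functions of the right-hand side, so $v$ is continuous. Finally, the distributions of radius zero form a finite union of simplices, which is compact. ∎

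**Proof of Theorem 3.1(b):** By Lemma 3.2 there are $\beta\in(\alpha,1)$ and $\mu$ of radius zero with $v(\mu,\beta)<1/c$. Let $z$ satisfy $\sigma(z,\mu)=0$. Every $\nu$ violates (1). By compactness there is $\eta>0$ such that, writing $b_x=\sigma_\beta(x,\mu)+\eta$, every $\nu$ has an $x$ with
$$\lambda(x,\nu)\ge c\,b_x+2\eta. \tag{2}$$
Write $\mu=\beta\mu_x+(1-\beta)\mu'_x$, where $\mu_x$ attains $\sigma_\beta(x,\mu)$. Let $D$ be a large constant, let $e_x=\lfloor D/b_x\rfloor$, and let $\bar e=\max_xe_x$.

In the *null input*, user 1 gives grade $z$ to everything, and all other entries are drawn independently from $\mu$. For the *planted input*, choose $x\in G$ uniformly, and a uniform set $J$ of $e_x$ objects. Put each user other than 1 in a set $F$ independently with probability $\beta$. Outside $J$ the matrix is as in the null input. On $J$, user 1 has grade $x$, members of $F$ draw their grades independently from $\mu_x$, and the others draw from $\mu'_x$.

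For $u\in F$, the distance $\mathrm{dist}(1,u)$ is a sum of $e_x$ bounded independent variables of mean $b_x-\eta$. Hence, for large $D$, each user other than 1 is independently a friend of 1 with probability at least $(\alpha+\beta)/2$. So user 1 is typical with probability $1-o(1)$.

Call a transcript *clean* for $J$ if user 1 probes no object of $J$ and no user probes two. Any single entry of a user other than 1 has law $\mu$. Therefore, for fixed $x$ and $J$, a clean transcript has the same probability under both inputs.

Now run an algorithm with probe complexity $q$ on the null input, and draw $x$ and $J$ afterwards. With probability at least $1/s$, the grade $x$ satisfies (2) for $\nu=\frac1m\sum_j\nu_{1j}$. In that case $\sum_{j\in J}\lambda(x,\nu_{1j})$ has mean at least $cD-cb_x+2\eta e_x$ and variance $O(e_x)$. For large $D$, it exceeds $cD$ with probability at least $1/2$ by Chebyshev's Inequality.

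The transcript fails to be clean with probability at most $q\bar e/m+n(q\bar e/m)^2$. This is below $1/(4s)$ if $q\le\gamma m/\sqrt n$ for a small constant $\gamma$. So on the planted input, user 1 is typical and has error above $cD$ with probability at least $1/(4s)-o(1)$. ∎

**Proof of Theorem 3.1(c):** Take $\beta\in(\alpha,\alpha_0)$ and $\mu$ of radius zero with $v(\mu,\beta)=0$. Let $X=\{x:\sigma_\beta(x,\mu)=0\}$. For each $y$, some $x\in X$ has $\lambda(x,y)>0$, since otherwise a small positive $p_y$ would be feasible. So there is $\eta>0$ such that every $\nu$ has $\lambda(x,\nu)\ge2\eta$ for some $x\in X$.

Repeat the previous proof with $x$ uniform in $X$, $|J|=1$ and $D<\eta/c$. All members of $F$ are at distance zero from user 1. The loss on the planted object is at least $\eta$ with probability at least $\eta/(s\max\lambda)$. The transcript fails to be clean with probability at most $q/m$. Hence $q=\Omega(m)$. ∎

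If $\sigma=\lambda$ is positive off the diagonal, only point masses have radius zero, and $c^*\equiv1$. For the example of the introduction we get a different answer.

**COROLLARY 3.3.** *Let $G=\{1,\dots,s\}$ with $s\ge5$, and let $\sigma(x,y)=\lambda(x,y)=(|x-y|-1)_+$. Then $c^*(\alpha)=\alpha/(2\alpha-1)$ for $\alpha>1/2$, and $c^*(\alpha)=\infty$ for $\alpha\le1/2$.*

**Proof:** Let $\mu$ be uniform on $\{2,4\}$. It has radius zero, and $\sigma_\alpha(1,\mu)=\sigma_\alpha(5,\mu)=(2\alpha-1)_+/\alpha$. Every $y$ has $\lambda(1,y)+\lambda(5,y)\ge2$. Adding the two constraints gives $v(\mu,\alpha)\le(2\alpha-1)_+/\alpha$.

Conversely, let $\alpha>1/2$, and let $Q$ be the quantile function of any $\mu$. The sublevel sets of $\sigma(x,\cdot)$ are intervals. So $\sigma_\alpha(x,\mu)=\frac1\alpha\int_I\sigma(x,Q(t))\,dt$ for some interval $I\subseteq[0,1]$ of length $\alpha$. Every such interval contains $(1-\alpha,\alpha)$. Hence the vector
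$$p_y=\tfrac1\alpha\,\big|\{t\in(1-\alpha,\alpha):Q(t)=y\}\big|$$
is feasible, and its value is $(2\alpha-1)/\alpha$. ∎

## 4. THE GENERAL CASE

We now allow any scale. Given a *cap* $h\ge0$, split the loss into $\sigma^{\le h}=\min(\sigma,h)$ and $\sigma^{>h}=(\sigma-h)_+$.

The part below the cap can be estimated by sampling, so a user can find the group that is best for that part. The part above the cap may be concentrated on a few objects, and she cannot hope to learn which group is best for it. She therefore needs one prediction that competes with a known group below the cap and with every group above it.

**DEFINITION 4.1.** *A scale is $(\beta,c)$-hedgeable if for every $\epsilon>0$ there is $K\ge1$ with the following property. For every distribution $\mu$, every $\beta$-part $\mu_0$ of $\mu$ and every $h\ge K\,r(\mu)$, there is a distribution $\nu$ such that*
$$\lambda(x,\nu)\le c\,\sigma^{\le h}(x,\mu_0)+c\,\sigma^{>h}(x,\mu_1)+\epsilon\,\sigma^{\le h}(x,\mu) \tag{3}$$
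*for all $x\in G$ and all $\beta$-parts $\mu_1$ of $\mu$.*

Call a scale *ordered* if $G\subseteq\mathbb R$ and every set $\{y:\sigma(z,y)\le t\}$ is an interval of $G$.

**THEOREM 4.1.** *Suppose the scale is $(\beta,c)$-hedgeable, and let $\alpha>\beta$ and $c'>c$. Then factor $c'$ is achievable w.h.p. with probe complexity*
$$O\Big(\sqrt{m\log(m+n)}+\lceil m/n\rceil\log(m+n)\Big).$$
*If the scale is finite or ordered, $O(\lceil m/n\rceil\log(m+n))$ probes suffice.*

In Section 4.4 we deduce Theorem 3.1(a) and the following result.

**COROLLARY 4.2.** *Let $\sigma=\lambda$ be $|x-y|^p$ on $\mathbb R$ for some $p\ge1$, or $x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$ on $(0,1)$. For all fixed $\alpha,\epsilon>0$, factor $1+\epsilon$ is achievable w.h.p. with probe complexity $O(\lceil m/n\rceil\log(m+n))$.*

**High-level algorithm.**

(1) Given a cap for each object, estimate the capped distances and discard the users who are visibly far.

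(2) Make sure that the radius of the remaining users' grades is, in total, nearly covered by the caps. This is done by extra probes or by raising the caps.

(3) Predict using (3).

Throughout, $\epsilon\le1/10$ is a small constant with $(1-3\epsilon)\alpha\ge\beta$, and $K$ is given by Definition 4.1. For a large constant $C$, we set
$$\delta=\epsilon\alpha,\qquad L=C\epsilon^{-2}\log(m+n),\qquad N=\lceil C\delta^{-2}\log(m+n)\rceil.$$
We assume that $\alpha n$ is an integer, since rounding it up does not change the problem.

### 4.1 Estimating capped distances between users

For a vector $h$ of caps, let $d_h(i,u)=\sum_j\sigma^{\le h_j}(A_{ij},A_{uj})$. Lists of users are counted with multiplicity.

**Algorithm 1** SURVEY$(h)$

> (1) Choose each object $j$ independently with probability $p_j=\min(1,Lh_j/D)$. All users probe the chosen objects. Let $W(i,u)=\sum_{j\text{ chosen}}\sigma^{\le h_j}(A_{ij},A_{uj})/p_j$.
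>
> (2) Let $S_i=\{u:W(i,u)\le(1+\epsilon)D\}$. Call $i$ *active* if $|S_i|\ge\alpha n$. In that case let $S_i^0\subseteq S_i$ consist of the $\alpha n$ users with smallest $W(i,\cdot)$.
>
> (3) For each object $j$, draw a list $P_j$ of $N$ independent uniform users, and let them probe $j$.
>
> (4) For each active $i$ and each $j$, delete at most $\delta N$ entries of $P_j\cap S_i$ so as to minimize $r_j$ of the remainder. Call the remainder $R_{ij}$, and let $w_{ij}=r_j(R_{ij})$.

By the Chernoff Bound, w.h.p. a survey costs each user
$$O\Big(\frac LD\sum_jh_j+\lceil m/n\rceil N\Big) \tag{4}$$
probes. Our algorithms abort if a user exceeds her budget, so the probe bounds hold in the worst case.

**LEMMA 4.3.** *For any $h$, the following hold w.h.p.*

*(a) For all $i$ and $u$, $|W(i,u)-d_h(i,u)|\le\epsilon\max(D,d_h(i,u))$. In particular, $S_i$ contains all friends of $i$, and $d_h(i,u)\le2D$ for all $u\in S_i$.*

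*(b) Fix, before Step 3, any family of $\mathrm{poly}(m+n)$ sets of users. For every $j$ and every $U$ in the family, $|P_j\cap U|$ is within $\delta N/2$ of $N|U|/n$.*

*(c) Fix, before Step 3, a set $Z_{ij}\subseteq S_i$ for each active $i$ and each $j$. Whenever $|S_i\setminus Z_{ij}|\le\delta n/2$, we have $w_{ij}\le r_j(Z_{ij})$.*

**Proof:** The mean of $W(i,u)$ is $d_h(i,u)$. Its terms with $p_j=1$ are constant, and the others are independent and lie in $[0,D/L]$. The Chernoff Bound gives (a), and Hoeffding's Inequality gives (b). For (c), apply (b) to $S_i\setminus Z_{ij}$. At most $\delta N$ entries of $P_j$ lie in this set, and Step 4 may delete them all. ∎

### 4.2 Reconstructing the preference vectors

After a survey, and possibly some further probes, each active user runs the following procedure. Inactive users output anything.

**Algorithm 2** PREDICT, by user $i$

> For each object $j$:
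>
> (1) If $i$ has probed $j$, output $A_{ij}$.
>
> (2) Otherwise, let $\mu$ and $\mu_0$ be the empirical distributions of the grades for $j$ in $R_{ij}$ and in $R_{ij}\cap S_i^0$, respectively. Output the distribution $\nu$ of Definition 4.1 for $\mu$, $\mu_0$ and the cap $\max(h_j,Kw_{ij})$.

The *deficit* of an active user $i$ is
$$\Delta_i=\sum_{j\text{ not probed by }i}(Kw_{ij}-h_j)_+ .$$

**LEMMA 4.4.** *W.h.p. over the survey, every typical user $i$ is active, and whatever further probes are made,*
$$\mathrm{err}_i\le\frac{c+4c\epsilon+3\epsilon}{1-3\epsilon}\,D+(c+\epsilon)\Delta_i .$$

**Proof:** Fix a set $F$ of $\alpha n$ friends of $i$. By Lemma 4.3(a) we have $F\subseteq S_i$, so $i$ is active. For a set $U$ of users, let $V(U)$ be the average of $d_h(i,u)$ over $u\in U$. The estimate $W$ errs by at most $\epsilon D$ on $F$ and at most $2\epsilon D$ on $S_i$. By the choice of $S_i^0$,
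$$V(S_i^0)\le V(F)+3\epsilon D,\qquad V(S_i)\le2D. \tag{5}$$
For $U\in\{S_i,S_i^0,F\}$, Lemma 4.3(b) gives
$$|R_{ij}\cap U|\ge\Big(\frac{|U|}n-\frac{3\delta}2\Big)N\ge(1-3\epsilon)\frac{N|U|}n\ge\beta N. \tag{6}$$
Write $\mu^j,\mu_0^j$ for the two empirical distributions of object $j$. Since $|R_{ij}|\le N$, inequality (6) shows that $\mu_0^j$ is a $\beta$-part of $\mu^j$.

*Below the caps.* Every object not probed by $i$ lies in $J=\{j:p_j<1\}$. For $U\in\{S_i,S_i^0\}$, consider
$$\frac n{N|U|}\sum_{j\in J}\ \sum_{u\in P_j\cap U}\sigma^{\le h_j}(A_{ij},A_{uj}).$$
Given Step 1, this is a sum of independent terms, one for each draw in Step 3. Each term is at most $h_j/(\alpha N)\le D/L$, and the sum has mean at most $V(U)\le2D$. So w.h.p. it is at most $V(U)+\epsilon D$. With (5) and (6) we obtain
$$\sum_{j\in J}\sigma^{\le h_j}(A_{ij},\mu_0^j)\le\frac{V(F)+4\epsilon D}{1-3\epsilon},\qquad \sum_{j\in J}\sigma^{\le h_j}(A_{ij},\mu^j)\le\frac{3D}{1-3\epsilon}. \tag{7}$$

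*Above the caps.* Delete from $R_{ij}\cap F$ the $\lceil\delta N/2\rceil$ entries $u$ with largest $\sigma(A_{ij},A_{uj})$. At least $(\alpha-3\delta)N=(1-3\epsilon)\alpha N$ entries remain. So the empirical distribution $\mu_1^j$ of their grades is a $\beta$-part of $\mu^j$.

Let $F_t=\{u\in F:\sigma(A_{ij},A_{uj})>t\}$. For given $i$ and $j$ there are at most $n+1$ such sets, so Lemma 4.3(b) applies to all of them. After the deletion, at most $N|F_t|/n$ entries lie in $F_t$. Thus, for every $t$,
$$\mu_1^j\{y:\sigma(A_{ij},y)>t\}\le\frac{|F_t|}{(1-3\epsilon)|F|}.$$
Integrate over $t>h_j$ and sum over $j$. Since each $u\in F$ has $\sum_j\sigma^{>h_j}(A_{ij},A_{uj})\le D-d_h(i,u)$, we get
$$\sum_j\sigma^{>h_j}(A_{ij},\mu_1^j)\le\frac{D-V(F)}{1-3\epsilon}. \tag{8}$$

Finally, raising the cap from $h_j$ to $\max(h_j,Kw_{ij})$ increases the part below the cap by at most $(Kw_{ij}-h_j)_+$, and does not increase the part above it. Sum (3) over the objects not probed by $i$, and apply (7) and (8). The terms $V(F)$ cancel, and the lemma follows. ∎

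### 4.3 Choosing the caps

It remains to make all deficits small. On a general scale, uniform caps do this.

**LEMMA 4.5.** *Let $h_j=D/\sqrt{mL}$ for all $j$. W.h.p., each active user $i$ has at most $4K\sqrt{mL}/\delta$ objects with $Kw_{ij}>h_j$.*

**Proof:** Let $Z_{ij}=\{u\in S_i:\sigma(A_{ij},A_{uj})\le h_j/K\}$, so that $r_j(Z_{ij})\le h_j/K$. If $Kw_{ij}>h_j$, then $|S_i\setminus Z_{ij}|>\delta n/2$ by Lemma 4.3(c). Such an object contributes at least $\delta nh_j/(2K)$ to $\sum_{u\in S_i}d_h(i,u)$, and this sum is at most $2Dn$. ∎

On finite and ordered scales we choose the caps adaptively.

**Algorithm 3** RAISE_CAPS

> (1) Set $h=0$.
>
> (2) Run SURVEY$(h)$ with fresh randomness.
>
> (3) If some active user $i$ has $\Delta_i>\epsilon D$, choose numbers $0\le t_j\le(Kw_{ij}-h_j)_+$ with $\sum_jt_j=\epsilon D$. Set $h\leftarrow h+t$ and go to Step 2.
>
> (4) All active users run PREDICT.

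Each raise is tailored to one user. Without a triangle inequality, there is no evident reason why it should help anyone else. We show that it nevertheless makes progress on a constant fraction of all $k$-tuples of users. Here $k=2$ for an ordered scale, and $k=s$ for any other finite scale.

**LEMMA 4.6.** *Let the scale be finite or ordered. For every object $j$ and every set $S$ of at least $\alpha n$ users, there are $Z,U_1,\dots,U_k\subseteq S$ such that $|S\setminus Z|\le\delta n/2$, each $|U_l|\ge\delta n/(2k)$, and $r_j(\mathbf u)\ge r_j(Z)$ for all $\mathbf u\in U_1\times\dots\times U_k$.*

**Proof:** Let $a=\delta n/(2k)$. On a finite scale, call a grade *heavy* if at least $a$ members of $S$ give it to $j$. Let $Z$ be the members with heavy grades. Then $|S\setminus Z|\le ka<|S|$. Let $U_1,\dots,U_k$ be the classes of the heavy grades, repeated if necessary. Every tuple in their product displays all the grades of $Z$.

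On an ordered scale, sort $S$ by grade. Let $U_1$ and $U_2$ be the first and the last $\lceil a\rceil$ users. Obtain $Z$ by removing $\lceil a\rceil-1$ users from each end. An interval containing a grade from $U_1$ and a grade from $U_2$ contains all the grades of $Z$. ∎

**LEMMA 4.7.** *On a finite or ordered scale, w.h.p. Algorithm 3 raises the caps at most $I=(2k+1)(2k/\delta)^kK/\epsilon$ times.*

**Proof:** For a $k$-tuple $\mathbf u$ of users, define
$$\psi_h(\mathbf u)=\sum_j\min\big(r_j(\mathbf u),\,h_j/K\big),\qquad \Phi(h)=E_{\mathbf u}\min\big(\psi_h(\mathbf u),\,(2k+1)D\big),$$
where the expectation is over all $n^k$ tuples. Both functions are nondecreasing in $h$, and $0\le\Phi\le(2k+1)D$.

Consider a raise made for user $i$, and let $\mathbf u\in S_i^k$. Taking $A_{ij}$ as the center gives $r_j(\mathbf u)\le\max_l\sigma(A_{ij},A_{u_lj})$. Hence
$$\psi_h(\mathbf u)\le\sum_{l=1}^kd_h(i,u_l)\le2kD.$$
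The raise adds at most $\epsilon D/K\le D$ to this value. So the truncation in $\Phi$ does not affect tuples in $S_i^k$.

Now fix $j$ with $t_j>0$, and apply Lemma 4.6 to $S_i$ and $j$. The resulting sets do not depend on Step 3 of the survey. By Lemma 4.3(c), every $\mathbf u\in U_1\times\dots\times U_k$ satisfies
$$(h_j+t_j)/K\le w_{ij}\le r_j(Z)\le r_j(\mathbf u).$$
For these tuples, the $j$th term of $\psi_h$ grows by exactly $t_j/K$. They lie in $S_i^k$, and they form at least a $(\delta/2k)^k$ fraction of all tuples. Summing over $j$, the raise increases $\Phi$ by at least $(\delta/2k)^k\epsilon D/K$. The lemma follows by the Union Bound over the first $\lfloor I\rfloor+1$ surveys. ∎

**Proof of Theorem 4.1:** On a general scale, run one survey with the caps of Lemma 4.5. Each active user $i$ then probes all objects with $Kw_{ij}>h_j$ and runs PREDICT. All deficits are zero. The probe bound follows from (4) and Lemma 4.5, and it depends on the scale only through $K$.

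On a finite or ordered scale, run Algorithm 3. There are at most $I+1$ surveys, and $\sum_jh_j\le I\epsilon D$ throughout. By (4), the probe complexity is $O(I^2L+I\lceil m/n\rceil N)$, and $I$ is a constant. At the end all deficits are at most $\epsilon D$.

In both cases, w.h.p. Lemma 4.4 holds for every survey performed. For small enough $\epsilon$ it gives $\mathrm{err}_i\le c'D$. ∎

### 4.4 Hedgeable scales

**LEMMA 4.8.** *A finite scale with $c=c^*(\beta)<\infty$ is $(\beta,c)$-hedgeable.*

**Proof:** Let $K$ be the ratio of the largest to the smallest positive value of $\sigma$.

If $r(\mu)=0$, take $\nu$ from (1). The part attaining $\sigma_\beta(x,\mu)$ minimizes the expectations of both $\sigma^{\le h}$ and $\sigma^{>h}$. So $\sigma_\beta(x,\mu)\le\sigma^{\le h}(x,\mu_0)+\sigma^{>h}(x,\mu_1)$, which gives (3).

If $r(\mu)>0$, then $h\ge\max\sigma$, and so $\sigma^{\le h}=\sigma$. The point mass at a grade $y$ has radius zero, so (1) provides $\nu_y$ with $\lambda(x,\nu_y)\le c\,\sigma(x,y)$ for all $x$. Take $\nu=\sum_y\mu_0(y)\nu_y$. ∎

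**Proof of Theorem 3.1(a):** By Lemma 3.2 there is $\beta<\alpha$ with $c^*(\beta)<c$. Apply Lemma 4.8 and Theorem 4.1. ∎

Both scales of Corollary 4.2 are ordered, so the corollary follows from the next two lemmas.

**LEMMA 4.9.** *If $\sigma=\lambda=\rho^p$ for a metric $\rho$ and $p\ge1$, the scale is $(\beta,c)$-hedgeable for all $\beta>0$ and $c>1$.*

**Proof:** Let $\theta=(c-1)/2$, and take $\nu=\mu_0$. Any $y,y'$ in the support of $\mu$ have $\rho(y,y')\le2r(\mu)^{1/p}$. Hence $\sigma(x,y)\le(1+\theta)\sigma(x,y')+C_1r(\mu)$ for some $C_1=C_1(p,\theta)$. Average over $y'\sim\mu_1$ and take $K\ge C_1/\theta$. This gives
$$\sigma(x,y)\le c\,h+c\,\sigma^{>h}(x,\mu_1).$$
Use this bound when $\sigma(x,y)>h$, and use $\sigma(x,y)=\sigma^{\le h}(x,y)$ otherwise. Averaging over $y\sim\mu_0$ gives (3). ∎

**LEMMA 4.10.** *Let $G$ be the set of positive probability vectors on a finite set, and let $\sigma(x,y)=\lambda(x,y)=\sum_lx_l\ln(x_l/y_l)$. The scale is $(\beta,c)$-hedgeable for all $\beta>0$ and $c>1$.*

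**Proof:** Let $H(a,b)=\sum_l(\sqrt{a_l}-\sqrt{b_l})^2$. We use the standard facts that $H\le\sigma$, that $\sqrt H$ is a metric, and that $H$ and $\sigma$ are convex. They imply that $H(a,b)\le4r(\mu)$ for all $a,b$ in the convex hull of the support of $\mu$.

Fix a small $\theta\in(0,1/2)$. We claim that if $a,b$ lie in this hull and $y=(1-t)a+tb$ with $0\le t\le1-\theta\beta$, then
$$\sigma(x,y)\le(1+\theta)\,\sigma(x,a)+C_2\,t\,r(\mu), \tag{9}$$
where $C_2=C_2(\theta,\beta)$. To see this, let $\xi_l=a_l/y_l\le1/(\theta\beta)$ and $g=1+1/\theta$. The Gibbs variational inequality states that $\sum_lx_lf_l\le\sigma(x,a)+\ln\sum_la_le^{f_l}$ for every $f$. With $f_l=\theta^{-1}\ln\xi_l$ it yields
$$\sigma(x,y)-\sigma(x,a)\le\theta\,\sigma(x,a)+\theta\ln\sum_ly_l\xi_l^{\,g}.$$
On $[0,1/(\theta\beta)]$ we have $\xi^g-1-g(\xi-1)\le C_3(\sqrt\xi-1)^2$ for some $C_3$, since the left side has a double zero at 1. As $\sum_ly_l\xi_l=1$,
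$$\ln\sum_ly_l\xi_l^{\,g}\le\sum_ly_l\xi_l^{\,g}-1\le C_3H(a,y)\le C_3\,t\,H(a,b).$$
This proves (9).

Take $K\ge C_2/\theta$. Let $\mu'=(1-\theta)\mu_0+\theta\mu$, and predict the mean $y$ of $\mu'$. Given $x$, let $B=\sigma^{\le h}(x,\mu')$, and let $t$ be the $\mu'$-mass of the grades $y'$ with $\sigma(x,y')>h$. Note that $th\le B$.

Suppose first that $t\le1-\theta$. Let $a$ be the mean of $\mu'$ conditioned on $\sigma(x,\cdot)\le h$. By convexity, $\sigma(x,a)$ is at most the conditional expectation of $\sigma(x,\cdot)$, which is at most $B$. By (9),
$$\sigma(x,y)\le(1+\theta)B+\theta th\le(1+2\theta)B.$$

Suppose next that $t>1-\theta$, so that $h\le B/(1-\theta)$. Since $\mu'\ge\theta\beta\mu_1$, we may apply (9) with $a$ equal to the mean of $\mu_1$, taken with weight $\theta\beta$. This gives
$$\sigma(x,y)\le(1+\theta)\,\sigma(x,\mu_1)+\theta h\le(1+2\theta)\big(h+\sigma^{>h}(x,\mu_1)\big).$$

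In both cases $\sigma(x,y)\le\frac{1+2\theta}{1-\theta}\big(B+\sigma^{>h}(x,\mu_1)\big)$. Also $B\le\sigma^{\le h}(x,\mu_0)+\theta\,\sigma^{\le h}(x,\mu)$. So (3) holds once $\frac{1+2\theta}{1-\theta}\le c$ and $c\theta\le\epsilon$. ∎

## 5. LARGE SCALES: A LOWER BOUND

We now show that the square root in Theorem 4.1 is needed. Given a metric space $(G,\rho)$, define its *tolerance scale* by
$$\sigma(x,y)=\mathbf 1[\rho(x,y)>1],\qquad\lambda(x,y)=\mathbf 1[\rho(x,y)>2].$$
Thus friends agree to within one unit, and predictions should be correct to within two.

Every tolerance scale is $(\beta,1)$-hedgeable for all $\beta$, with $K=1$. Indeed, if $r(\mu)=1$, then $h\ge1$ and we take $\nu=\mu_0$. If $r(\mu)=0$, we predict a grade $z$ with $\sigma(z,\mu)=0$. Then $\lambda(x,z)=1$ implies $\sigma(x,y)=1$ on the whole support of $\mu$, and (3) follows. Hence for $m=n$, factor $1+\epsilon$ is achievable with $O(\sqrt{n\log n})$ probes, uniformly over all metric spaces.

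**THEOREM 5.1.** *For every $\eta\in(0,1/2)$ there is $\alpha>0$ such that, for all large even $n=m$, some finite tolerance scale has the following property. For every algorithm with probe complexity at most $n^{1/2-\eta}$, there is an input in which every user is at distance zero from at least $\alpha n$ users, and yet with probability at least $1/2$ some user has error at least $1/n$.*

Taking $D=n^{-2}$ rules out every factor below $n$. The scale we construct has exponentially many grades.

Fix an odd integer $t>2/\eta$. Let $q=\lfloor n^{1/2-\eta}\rfloor$ and $M=\lceil n^{1-\eta/2}\rceil$. We will hide one special object in each of $M$ sets, so that a user reveals nothing about its location unless she probes more than $t$ objects of the set. First we choose sets for which this cannot happen often.

**LEMMA 5.2.** *There are sets $T_1,\dots,T_M$ of at least $\sqrt n/2$ objects each, such that every set $Q$ of at most $q$ objects satisfies*
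$$\sum_{a:\ |T_a\cap Q|>t}|T_a\cap Q|<tq.$$

**Proof:** Put each object in each set independently with probability $n^{-1/2}$. The size bounds hold w.h.p. A violating $Q$ yields $q$ objects and $q$ sets with at least $tq$ incidences among them: take any $q$ of the sets in the sum, or all of them if there are fewer, and pad arbitrarily. The probability that such a configuration exists is at most
$$n^{2q}\binom{q^2}{tq}n^{-tq/2}\le n^{2q}\Big(\frac{eq}{t\sqrt n}\Big)^{tq}\le n^{(2-\eta t)q}=o(1).\qquad∎$$

**The scale.** The grades are the *strings* $v\in\{0,1\}^M$ and the $2M$ *literals* $(a,b)\in[M]\times\{0,1\}$. Join $v$ to $(a,b)$ if $v_a=b$, and let $\rho$ be the distance in this bipartite graph. Every grade is at distance at least 3 from some literal. For a string, take a literal that it violates. For a literal, take its negation.

**The input.** Half of the users are *helpers*, whose grades are strings. The others are *clients*, whose grades are literals. The clients are divided as evenly as possible into $M$ classes. For each class $a$, choose an object $j_a\in T_a$ uniformly and independently.

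A client of class $a$ gives the grade $(a,0)$ to every object except $j_a$. To $j_a$ she gives her *private literal*, chosen uniformly and independently.

For each helper and each $a$, independently draw a fair bit $B$ and $Y\sim\mathrm{Bin}(t,1/2)$. Bit $a$ of her grade for an object $j\notin T_a$ is $B$. For objects $j\in T_a$, these bits are independent given $Y$, and equal 1 with probability
$$\frac Yt\ \text{ if }j\ne j_a,\qquad\frac{Y+(-1)^Y}t\ \text{ if }j=j_a.$$
Both values lie in $[0,1]$ because $t$ is odd. Each single bit is unbiased.

**LEMMA 5.3.** *W.h.p., every user is at distance zero from at least $\alpha n$ users, where $\alpha=2^{-t-6}/t$.*

**Proof:** A client of class $a$ and a helper are at distance zero if the helper has $B=Y=0$ for index $a$, and her string at $j_a$ satisfies the client's private literal. Fix the objects $j_a$ and the literal. This event then has probability at least $2^{-t-1}/t$, independently over the helpers. The claim for clients follows from the Chernoff Bound.

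A helper w.h.p. has $B=Y=0$ for at least $2^{-t-2}M$ classes, and these contain at least $2^{-t-4}n$ clients. She satisfies each of their private literals independently with probability $1/2$. The Chernoff Bound applies again. ∎

Order the probes sequentially. At any moment, let $X_a$ be the set of objects of $T_a$ that have been probed either by a client of class $a$, or by a helper who has probed more than $t$ objects of $T_a$.

**LEMMA 5.4.** *At the end of the run, $\Pr[j_a\in X_a]\le\frac1{10}+\Pr\big[|X_a|>|T_a|/10\big]$.*

**Proof:** Stop the run just before the first probe that would make $|X_a|>|T_a|/10$. It suffices to show that the stopped run has $j_a\in X_a$ with probability at most $1/10$.

Define a null input in which class $a$ has no special object. Its clients give $(a,0)$ everywhere, and bit $a$ has conditional bias $Y/t$ on all of $T_a$. Everything else is unchanged.

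Fix $j\in T_a$, and consider a partial transcript with $j\notin X_a$. No client of class $a$ has probed $j$. A helper who has probed $j$ has probed at most $t-1$ other objects of $T_a$. Given $Y$, the probability of her values of bit $a$ on those objects is a polynomial $f(Y)$ of degree less than $t$. For every such polynomial,
$$E\big[(-1)^Yf(Y)\big]=2^{-t}\sum_{l=0}^t(-1)^l\binom tlf(l)=0.$$
So the transcript has the same probability given $j_a=j$ as under the null input.

Whether the next probe puts $j$ into $X_a$ is determined by the transcript so far. Hence the probability that the stopped run has $j\in X_a$ is also the same in both cases. Under the null input, the average of this probability over $j\in T_a$ is $E|X_a|/|T_a|\le1/10$. ∎

**Proof of Theorem 5.1:** Each client contributes at most $q$ to $\sum_a|X_a|$. By Lemma 5.2, each helper contributes at most $tq$. So the number of classes with $|X_a|>|T_a|/10$ is always at most
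$$20\,tq\sqrt n\le20\,t\,n^{1-\eta}=o(M).$$
By Lemma 5.4, the expected number of classes with $j_a\in X_a$ is at most $M/8$ for large $n$. By Markov's Inequality, with probability at least $3/4$ there are at most $M/2$ such classes. In that case at least $n/8$ clients never probe their special object.

Condition on the transcript and on all the $j_a$. The private literals of these clients are still independent and uniform. For any output $\nu$, the sum of $\lambda(x,\nu)$ over the $2M$ literals $x$ is at least 1. So each of these clients, independently with probability at least $1/(2M)$, has error at least $1/(2M)\ge1/n$. Since $n/M\to\infty$, this happens to some client with probability $1-o(1)$.

Together with Lemma 5.3, the input is as required and some user has error at least $1/n$ with probability $3/4-o(1)$. The theorem follows by averaging over the inputs. ∎
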